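# Multilevel Variance Reduction for Meta-Learning: The Cost of K Inner Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order meta-learning adapts a shared initialization to each sampled task by $K$ stochastic gradient steps. VR-Reptile (Yang & Kwok, 2022) reduces the mean update to norm $\epsilon$ in $\tilde O(\epsilon^{-3})$ outer iterations, each of which runs complete inner loops. Even with optimal constants, this approach uses order $(K\delta+\sqrt K\sigma)\epsilon^{-3}$ gradients, where $\delta$ measures task variation and $\sigma$ measures data noise. In this paper, we solve the same $K$-step problem with $O\big((\delta+\sigma\min\{\sqrt K,\sigma/\epsilon\})\epsilon^{-3}\big)$ gradients. The method needs no extra smoothness and stores nothing per task. We prove that every method built from complete inner loops must pay the factor $K$. When $\delta\gtrsim\sigma/\sqrt K$, we also prove that our bound is optimal among randomized methods that do not return to earlier tasks. The analysis replaces Reptile's "implicit loss", which need not exist, by a weaker condition.

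## 1. Introduction

Gradient-based meta-learning looks for an initialization from which new tasks can be learned in a few steps (Finn et al., 2017). Reptile (Nichol et al., 2018) runs $K$ steps of SGD on a sampled task and moves the initialization towards the result. Its update is noisy because both the task and the data are random.

Yang & Kwok (2022) combined Reptile with STORM (Cutkosky & Orabona, 2019). Their main result, Theorem 3.13, bounds the average squared norm of the mean update by $O(T^{-2/3}\ln T)$ after $T$ outer iterations. The logarithm can be removed by known methods, and the exponent is optimal already for $K=1$ (Section 2.2). What remains is the cost of the inner loop. General variance reduction methods treat that loop as a black box and pay $K$ gradients whenever they look at a task.

We show that this is unnecessary. Most of the variation between tasks is visible after one gradient evaluation, and long inner loops are needed only for a small correction. The proposed algorithm, ML-Reptile, runs short loops on many tasks and long loops on few. Its guarantee is still for the mean update of the original $K$-step Reptile. Table 1 gives the comparison.

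*Table 1. Stochastic gradients needed for a mean update of norm $\epsilon$, for small $\epsilon$ and inner stepsize $1/(KM)$. Here $M$ is the smoothness constant and $\Delta$ the initial gap. The variance bound $\tilde\sigma^2$ of Yang & Kwok grows exponentially with $K$.*

| method | gradients |
|---|---|
| VR-Reptile (Yang & Kwok, 2022) | $\tilde O\big(K(M\Delta+\tilde\sigma^2)^{3/2}\epsilon^{-3}\big)$ |
| SPIDER or PAGE on Reptile updates, best possible variance bound | $O\big(M\Delta(K\delta+\sqrt K\sigma)\epsilon^{-3}\big)$ |
| any method using complete inner loops (Theorem 3.9(c)) | $\Omega\big(M\Delta K\delta\,\epsilon^{-3}\big)$ |
| **ML-Reptile (Theorem 3.7)** | $O\big(M\Delta(\delta+\sigma\min\{\sqrt K,\sigma/\epsilon\})\epsilon^{-3}\big)$ |
| any method not returning to tasks, $\delta\gtrsim\sigma/\sqrt K$ (Theorem 3.9(a,b)) | $\Omega\big(M\Delta(\delta+\sigma\min\{\sqrt K,\sigma/\epsilon\})\epsilon^{-3}\big)$ |

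Our contributions are: (i) an algorithm in which the cost of task variation does not depend on $K$; (ii) a convergence theorem without logarithmic factors, under weaker hypotheses than the earlier one; and (iii) lower bounds showing that the gain over complete inner loops is real, and that the remaining factor $\sqrt K$ is necessary without task reuse.

## 2. Related works

### 2.1. Meta-learning

Let $\mathcal I$ be a finite set of tasks. Task $i$ has loss $\mathcal L^i(w)=\mathbb E_{\xi\sim\mathcal D^i}\,\ell(w;\xi)$, and $\mathcal L$ is the average of the $\mathcal L^i$. Reptile draws $i$ uniformly, draws independent samples $\xi_0,\dots,\xi_{K-1}\sim\mathcal D^i$, and computes
$$u_0=w,\qquad u_{k+1}=u_k-\alpha\nabla\ell(u_k;\xi_k).\tag{1}$$
Its mean update is
$$G(w)=\mathbb E\,\frac{w-u_K}{K\alpha}=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\nabla\mathcal L^i(u_k).\tag{2}$$
Yang & Kwok write $G=\nabla\tilde{\mathcal L}$ for an implicit loss $\tilde{\mathcal L}$ and bound $\frac1T\sum_t\mathbb E\|G(w_t)\|^2$. We use the same criterion.

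The field $G$ also drives federated averaging, and Charles & Rush (2022) showed that it need not be a gradient. Proximal variants of Reptile do have an objective, namely an average of Moreau envelopes (Zhou et al., 2019; Mishchenko et al., 2023). We borrow this device in Proposition 3.5.

### 2.2. Variance Reduction in Stochastic Optimization

For a smooth stochastic gradient of variance $\nu^2$, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) find an $\epsilon$-stationary point with $O(M\Delta\nu\epsilon^{-3})$ evaluations, to leading order. STORM attains this exponent by a momentum recursion. Arjevani et al. (2023) proved optimality under mean-squared smoothness. Peng et al. (2026) proved the corresponding finite-sum lower bound when every component is smooth.

A Reptile update costs $K$ gradients, and its variance can be of order $\delta^2+\sigma^2/K$ even for linear losses. The second row of Table 1 is therefore the best that these upper bounds can give.

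### 2.3. Multilevel Monte Carlo

Multilevel Monte Carlo writes an expensive expectation as a cheap one plus corrections of decreasing variance (Giles, 2008). Hu et al. (2021; 2024) developed it for optimization with biased oracles, including combinations with recursive variance reduction. Our levels use the randomized midpoint rule (Kruse & Wu, 2017; Shen & Lee, 2019).

We assume no continuity of the Hessians, so the Lipschitz constants of our corrections need not decrease with the level. We handle this by giving each level its own momentum parameter.

## 3. Multilevel Variance Reduction for Meta-Learning

Throughout, $C$ denotes an absolute constant whose value may change, and
$$h=\alpha K,\qquad \tau=\alpha KM\le1.$$
The stepsize in Corollary 3.11 of Yang & Kwok corresponds to $\tau=1$.

### 3.1. Proposed Algorithm

By (2), $G(w)=\mathbb E\nabla\ell(u_k;\xi)$, where $k$ is uniform on $\{0,\dots,K-1\}$ and $\xi$ is a fresh sample from the same task. Algorithm 1 approximates $u_k$ by grouping the $k$ steps into $2^l$ blocks and spending two gradients on each. If $2^l\ge K$, its output has exactly the law of $u_k$.

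**Algorithm 1** Level-$l$ adaptation $U^l(w)$.

1. **Input:** $w$, task $i$, number of steps $k$, level $l$.
2. Set $u=w$. If $l=0$, return $u$.
3. **For** $j=1,\dots,2^l$:
   - set $n_j=\lfloor jk2^{-l}\rfloor-\lfloor(j-1)k2^{-l}\rfloor$, and skip this block if $n_j=0$;
   - draw $r$ uniformly from $\{0,\dots,n_j-1\}$, and draw $\xi,\xi'\sim\mathcal D^i$;
   - set $v=u-\alpha r\nabla\ell(u;\xi)$, and then $u=u-\alpha n_j\nabla\ell(v;\xi')$.
4. Return $u$.

A *level-$l$ episode* consists of a uniform task $i$, a uniform $k\in\{0,\dots,K-1\}$, a sample $\xi\sim\mathcal D^i$, and independent random choices for $U^l$ and $U^{l-1}$. It defines
$$Y_0(w)=\nabla\ell(w;\xi),\qquad Y_l(w)=\nabla\ell(U^l(w);\xi)-\nabla\ell(U^{l-1}(w);\xi)\quad(l\ge1).$$
Level $0$ is joint training, and the higher levels correct for adaptation. Algorithm 2 runs one STORM recursion per level.

**Algorithm 2** ML-Reptile (Multilevel Reptile).

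1. **Input:** $w_0$, stepsize $\eta$, top level $L$, batch sizes $b_l$, decay parameters $\gamma_l$.
2. For each $l\le L$, let $c_0^l$ be the average of $Y_l(w_0)$ over $\lceil1/\gamma_l\rceil b_l$ fresh episodes.
3. Set $w_1=w_0-\eta\sum_lc_0^l$.
4. **For** $t=1,\dots,T-1$:
   - for each $l\le L$, let $\bar Y_l$ be the average of $Y_l$ over $b_l$ fresh episodes, and set
$$c_t^l=\bar Y_l(w_t)+(1-\gamma_l)\big(c_{t-1}^l-\bar Y_l(w_{t-1})\big);$$
   - set $w_{t+1}=w_t-\eta\sum_lc_t^l$.

Episodes can be processed one at a time and then discarded. The algorithm keeps $O(1+\log K)$ vectors.

### 3.2. Theoretical Analysis

We use the three assumptions of Yang & Kwok. The proofs are collected in Appendix A.

**Assumption 3.1.** For every $\xi$, the map $\nabla\ell(\cdot;\xi)$ is $M$-Lipschitz.

**Assumption 3.2.** For all $w$ and $i$, $\mathbb E_{\xi\sim\mathcal D^i}\|\nabla\ell(w;\xi)-\nabla\mathcal L^i(w)\|^2\le\sigma^2$.

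**Assumption 3.3.** For all $w,i,i'$, $\|\nabla\mathcal L^i(w)-\nabla\mathcal L^{i'}(w)\|\le\delta$.

#### 3.2.1. The Implicit Loss

The earlier theorem also needs $G$ to be the gradient of a function that is bounded below. This does not follow from Assumptions 3.1–3.3, because $\nabla\ell(u_k;\xi_k)$ is a gradient with respect to $u_k$ rather than $w$.

For example, take one noiseless task and $K=2$, and let $H_0,H_1$ be the Hessians at $u_0,u_1$. The Jacobian of $2G$ is $H_0+H_1-\alpha H_1H_0$, which is symmetric only if $H_0$ and $H_1$ commute. We therefore state the premise explicitly, in a weaker form.

**Assumption 3.4.** There are $\beta\ge0$ and a function $\Phi$ with $\Phi(w_0)-\inf\Phi\le\Delta$ such that, for all $w,w'$,
$$\Phi(w')\le\Phi(w)+\langle G(w),w'-w\rangle+\big(\tfrac12\|G(w)\|+\beta\big)\|w'-w\|+M\|w'-w\|^2.\tag{3}$$

The following Proposition shows that this covers the earlier setting. It also shows that, for $\tau\le1/4$, the condition holds automatically with a small $\beta$.

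**Proposition 3.5.** *Let Assumptions 3.1–3.3 hold, and put $\nu=\delta+\sigma/\sqrt K$.*

*(i) If $G=\nabla\tilde{\mathcal L}$ with $\tilde{\mathcal L}$ bounded below, then Assumption 3.4 holds with $\beta=0$ and $\Delta=\tilde{\mathcal L}(w_0)-\inf\tilde{\mathcal L}$.*

*(ii) If $\tau\le1/4$ and $\mathcal L$ is bounded below, then it holds with $\beta=6\tau^2\nu$ and $\Delta=\mathcal L(w_0)-\inf\mathcal L+h\nu^2$.*

#### 3.2.2. Convergence Properties

Let $L_*=\lceil\log_2K\rceil$, and define the noise levels
$$\varsigma_0=\delta+\sigma,\qquad\varsigma_l=\tau\big(\sigma2^{-l/2}+\delta2^{-3l/2}\big)\quad(l\ge1).$$

**Proposition 3.6.** *Under Assumptions 3.1–3.3, the following hold for $0\le l\le L_*$.*

*(i) In every episode, $Y_l$ is $15M$-Lipschitz and costs at most $C2^l$ gradients.*

*(ii) $\mathbb E\|Y_l(w)-\mathbb EY_l(w)\|^2\le C(\varsigma_l^2+\|G(w)\|^2)$.*

*(iii) The bias $\sum_{l=0}^L\mathbb EY_l(w)-G(w)$ is zero for $L=L_*$. For $1\le L<L_*$, its norm is at most $C(\varsigma_L+2^{-L}\|G(w)\|)$.*

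The task part of $\varsigma_l$ decreases faster than the cost $2^l$ grows. This is what removes $K$ from the coefficient of $\delta$.

Given $\epsilon>0$, put
$$a_l=1+\varsigma_l/\epsilon,\qquad\kappa=\min\{\sqrt K,\ \tau\sigma/\epsilon\}.$$
Let $\theta$ be a sufficiently large absolute constant. Let $L$ be the least integer with $2^L\ge\min\{K,\ \theta(a_0+\tau^2\sigma^2/\epsilon^2)\}$, and set
$$\eta=\frac1{16M},\quad\gamma_l=\frac1{a_l},\quad b_l=\big\lceil\theta a_l2^{\min\{l,L-l\}/4}\big\rceil,\quad T=\Big\lceil a_0+\frac{350M\Delta}{\epsilon^2}\Big\rceil.\tag{4}$$

**Theorem 3.7.** *Under Assumptions 3.1–3.4, for every $K\ge1$ and $\tau\le1$, Algorithm 2 with parameters (4) satisfies*
$$\frac1T\,\mathbb E\sum_{t=0}^{T-1}\|G(w_t)\|^2\le\frac{\epsilon^2}2+10\beta^2.$$
*It draws at most $CTa_0$ tasks and evaluates at most $CT(a_0+\tau\sigma\kappa/\epsilon)$ gradients. In particular, if $5\beta\le\epsilon\le\min\{\delta+\sigma,\ M\Delta/(\delta+\sigma)\}$, then a uniformly chosen iterate $\hat w$ has $\mathbb E\|G(\hat w)\|^2\le\epsilon^2$ after*
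$$O\!\left(\frac{M\Delta}{\epsilon^3}\Big(\delta+\sigma+\tau\sigma\min\Big\{\sqrt K,\frac{\tau\sigma}\epsilon\Big\}\Big)\right)\tag{5}$$
*gradient evaluations.*

For a direct comparison, suppose that the implicit loss exists, and give ML-Reptile the $2KT$ gradients used by $T$ single-task iterations of VR-Reptile. For large $T$, (5) gives
$$\mathbb E\|G(\hat w)\|^2=O\!\left(\Big(\frac{M\Delta\,(\delta/K+\sigma/\sqrt K)}{T}\Big)^{2/3}\right).$$
The earlier bound is $O((M\Delta+\tilde\sigma^2\ln T)/T^{2/3})$. With full-batch inner steps ($\sigma=0$), the cost (5) does not depend on $K$ at all.

Proposition 3.5(ii) gives a version that assumes nothing about $G$.

**Corollary 3.8.** *Let Assumptions 3.1–3.3 hold with $\tau\le1/4$, and let $\Delta=\mathcal L(w_0)-\inf\mathcal L+h\nu^2<\infty$. Then (5) holds whenever $30\tau^2\nu\le\epsilon\le\min\{\delta+\sigma,\ M\Delta/(\delta+\sigma)\}$. If also $\sigma\le\delta$, the cost is $O(M\Delta\delta\epsilon^{-3})$ for every $K$.*

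The last claim follows from $\tau\sigma\kappa\le\tau^2\sigma^2/\epsilon\le\sigma^2/(30\delta)$.

#### 3.2.3. Lower Bounds

An algorithm may be randomized and adaptive, and may remember everything it has seen. It draws tasks and samples at random and learns about them only through queries. A *query* returns $\ell(w;\xi)$ and $\nabla\ell(w;\xi)$, for any $w$ and any sample $\xi$ already drawn from an open task. A task is *open* from when it is drawn until the algorithm discards it.

Reptile, VR-Reptile and ML-Reptile can all be run with one open task. We say that an algorithm *uses complete inner loops* if its queries form consecutive runs of (1), from starting points of its choice.

**Theorem 3.9.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$, $0<\tau\le1$ and $0<\epsilon\le c\min\{\delta+\sigma,\ M\Delta/(\delta+\sigma)\}$. Suppose that an algorithm makes at most $N$ queries and achieves $\mathbb E\|G(\hat w)\|^2\le\epsilon^2$ on every problem, in every dimension, that satisfies Assumptions 3.1–3.4 with $\beta=\epsilon/5$ and has $\mathcal L(w_0)-\inf\mathcal L\le\Delta$. Then:*

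*(a) $N\ge cM\Delta(\delta+\sigma)\epsilon^{-3}$.*

*(b) If $\sigma\le c\kappa\delta$ and at most $\max\{1,\tau^2\sigma^2/(K\epsilon^2)\}$ tasks are open at any time, then $N\ge cM\Delta\tau\sigma\kappa\,\epsilon^{-3}$.*

*(c) If $\epsilon\le c\delta$ and the algorithm uses complete inner loops, then $N\ge cM\Delta K\delta\,\epsilon^{-3}$.*

Parts (a) and (b) together match (5). Within the stated limit on open tasks, they cover every $K$ and $\tau$ when $\sigma\le\delta$: either $\kappa\ge1/c$ and (b) applies, or (a) already matches. Part (c) shows that no change to the outer optimizer of VR-Reptile can remove its factor $K$.

The proof builds on the zero-chain and random rotation techniques of Woodworth & Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). As in Peng et al. (2026), each component reveals only a weakly correlated copy of the next hidden direction.

Two further ingredients are specific to Reptile. A task reveals its copy only near points that its inner loop would reach, and finding such a point costs order $\kappa^2$ samples. Also, the hiding noise has constant length as a function of the chain variables, which prevents the inner loop from turning it into a drift.

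## 4. Conclusion

Adapting to most tasks only coarsely reduces the cost of variance-reduced Reptile from order $(K\delta+\sqrt K\sigma)\epsilon^{-3}$ to (5). This is optimal under the conditions of Theorem 3.9.

Some cases remain open. We do not know whether the last term of (5) is necessary with unlimited task reuse, or when $\delta\ll\sigma/\kappa$. The hard problems satisfy Assumption 3.4, but for $K\ge2$ we do not claim that they have an exact implicit loss. Finally, our results require $\alpha\le1/(KM)$, and the tuning (4) uses the problem constants.

## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

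Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. In *Algorithmic Learning Theory*, 2022.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

Hu, Y., Chen, X., and He, N. On the bias-variance-cost tradeoff of stochastic optimization. In *NeurIPS*, 2021.

Hu, Y., Wang, J., Chen, X., and He, N. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv preprint, 2024.

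Kruse, R. and Wu, Y. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Computational Methods in Applied Mathematics*, 17(3), 2017.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Mishchenko, K., Hanzely, S., and Richtárik, P. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.

Nichol, A., Achiam, J., and Schulman, J. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

Shen, R. and Lee, Y. T. The randomized midpoint method for log-concave sampling. In *NeurIPS*, 2019.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

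Yang, H. and Kwok, J. T. Efficient variance reduction for meta-learning. In *ICML*, 2022.

Zhou, P., Yuan, X., Xu, H., Yan, S., and Feng, J. Efficient meta learning via minibatch proximal update. In *NeurIPS*, 2019.

## A. Proofs

For a random vector $X$, write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Assumption 3.3 implies $\|\nabla\mathcal L^i-\nabla\mathcal L\|\le\delta$.

### A.1. Proof of Proposition 3.5

(i) The map $w\mapsto u_k$ is $(1+1/K)^k$-Lipschitz. By (2), $G$ is $(e-1)M$-Lipschitz, so (3) holds for $\Phi=\tilde{\mathcal L}$ and $\beta=0$.

(ii) Fix $i$ and $k<K$. Put $f=\mathcal L^i$, $t=\alpha k$ and
$$Z(w)=\alpha\sum_{j<k}\big(\nabla\ell(w;\xi_j)-\nabla f(w)\big),\qquad\varphi(w)=\min_p\Big\{f(p)+\frac{\|p-w+Z(w)\|^2}{2t}\Big\}.$$
For $k=0$, take $\varphi=f$ and $p=w$. Since $tM\le1/4$, the minimizer is unique and satisfies $p=w-Z(w)-t\nabla f(p)$. Let $\Phi=\mathbb E\varphi$, with $i$ and $k$ uniform.

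Let $D=Z(w')-Z(w)$. Given $(i,k)$, it has mean zero and $|D|_2\le\tau\|w'-w\|$. Using $p+w'-w-D$ as a candidate in $\varphi(w')$ gives
$$\Phi(w')\le\Phi(w)+\langle\mathbb E\nabla f(p),w'-w\rangle-\mathbb E\langle\nabla f(p)-\nabla f(w),D\rangle+M\|w'-w\|^2.\tag{6}$$

Put $S=\|\nabla\mathcal L(w)\|+\nu$ and $\tilde u_k=w-\alpha\sum_{j<k}\nabla\ell(w;\xi_j)$. Then $|\tilde u_k-w|_2\le hS$, and
$$|u_k-\tilde u_k|_2\le\tau\max_{j\le k}|u_j-w|_2,\qquad|p-\tilde u_k|_2\le\tau|p-w|_2.$$
Hence $|u_k-w|_2$ and $|p-w|_2$ are at most $\frac43hS$, and $|u_k-p|_2\le\frac83\tau hS$.

It follows that $\|\mathbb E\nabla f(p)-G(w)\|\le\frac83\tau^2S$. The term containing $D$ in (6) is at most $\frac43\tau^2S\|w'-w\|$. Also $\|G(w)-\nabla\mathcal L(w)\|\le\frac43\tau S\le S/3$, so $S\le\frac32(\|G(w)\|+\nu)$. The total error coefficient is therefore
$$4\tau^2S\le6\tau^2(\|G(w)\|+\nu)\le\tfrac12\|G(w)\|+6\tau^2\nu,$$
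which proves (3).

For the gap, note that $\mathbb E\|Z(w)\|^2\le h^2\sigma^2/K$. The candidate $p=w_0-Z(w_0)$ gives $\Phi(w_0)\le\mathcal L(w_0)+\tau h\sigma^2/(2K)$. For a lower bound, write $p=w-Z+d$. Smoothness and $M\le1/(4t)$ give
$$f(p)+\frac{\|d\|^2}{2t}\ge f(w)-\langle\nabla f(w),Z\rangle-M\|Z\|^2+\langle\nabla f(w),d\rangle+\frac{\|d\|^2}{4t}.$$
The last two terms sum to at least $-t\|\nabla f(w)\|^2$. Thus
$$\Phi(w)\ge\mathcal L(w)-h\|\nabla\mathcal L(w)\|^2-h\delta^2-\tau h\sigma^2/K.$$
Since $h\le1/(2M)$, the first two terms sum to at least $\inf\mathcal L$. Hence $\Phi(w_0)-\inf\Phi\le\mathcal L(w_0)-\inf\mathcal L+h\nu^2$. ∎

### A.2. Proof of Proposition 3.6

We use two lemmas.

**Lemma A.1.** *For all $i$ and $w$, $\|\nabla\mathcal L^i(w)\|\le4(\|G(w)\|+\delta+\sigma)$.*

*Proof.* Let $S=\|\nabla\mathcal L(w)\|+\delta+\sigma$. From (1),
$$|u_{k+1}-w|_2\le(1+\alpha M)|u_k-w|_2+\alpha S,$$
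so $M|u_k-w|_2\le((1+1/K)^k-1)S$. Averaging over $k<K$ gives $\|G(w)-\nabla\mathcal L(w)\|\le(e-2)S\le\frac34S$. Hence $\|\nabla\mathcal L^i(w)\|\le S\le4(\|G(w)\|+\delta+\sigma)$. ∎

**Lemma A.2.** *Fix $i$ and $k<K$. Let $f=\mathcal L^i$ and $g=\|\nabla f(w)\|$. Define $\bar u_0=w$ and $\bar u_{r+1}=\bar u_r-\alpha\nabla f(\bar u_r)$. For $0\le l\le L_*$,*
$$|U^l(w)-\bar u_k|_2\le Ch\big(\sigma2^{-l/2}+g2^{-3l/2}\big).$$

*Proof.* We have $\|\nabla f(\bar u_r)\|\le(1+\alpha M)^rg\le eg$ for $r\le K$. This settles $l=0$.

Let $l\ge1$ and $h_j=\alpha n_j$. Then $\sum_jh_j\le h$. Since $2^l<2K$, also $h_j\le\bar h:=2h2^{-l}$.

Consider a nonempty block $j$ that starts at step $r_0$ in state $u$, with error $E_{j-1}=u-\bar u_{r_0}$. Then
$$E_j=E_{j-1}-h_j(A_j+B_j+R_j),$$
where
$$A_j=\nabla\ell(v;\xi')-\nabla f(v),\qquad B_j=\nabla f(\bar u_{r_0+r})-\mathbb E_r\nabla f(\bar u_{r_0+r}),$$
$$R_j=\nabla f(v)-\nabla f(\bar u_{r_0+r}).$$
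Both $(A_j)$ and $(B_j)$ are martingale differences, with $|A_j|_2\le\sigma$ and $|B_j|_2\le eM\bar hg$. Put $D=\sigma+eM\bar hg$. Every partial sum of $h_j(A_j+B_j)$ then has $|\cdot|_2$-norm at most $\sqrt{h\bar h}\,D$.

Next,
$$v-\bar u_{r_0+r}=E_{j-1}-\alpha r\big(\nabla\ell(u;\xi)-\nabla f(u)\big)-\alpha\sum_{q<r}\big(\nabla f(u)-\nabla f(\bar u_{r_0+q})\big).$$
As $Mh_j\le1$, this gives $|R_j|_2\le M(2|E_{j-1}|_2+\bar hD)$. Therefore
$$|E_j|_2\le\big(\sqrt{h\bar h}+\bar h\big)D+2M\sum_{j'\le j}h_{j'}|E_{j'-1}|_2.$$
The discrete Gronwall inequality yields $|E_j|_2\le e^2(\sqrt{h\bar h}+\bar h)D$, which is the claim. ∎

For (i), block $j$ is a $(1+2Mh_j)$-Lipschitz map of $u$. So $U^l$ is $e^2$-Lipschitz, and $Y_l$ has Lipschitz constant at most $2e^2M\le15M$. The cost is immediate.

For (ii), the variance at level $0$ is at most $\delta^2+\sigma^2$. For $l\ge1$, compare both $U^l$ and $U^{l-1}$ with $\bar u_k$. The two lemmas give
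$$|Y_l(w)|_2\le M|U^l(w)-U^{l-1}(w)|_2\le C\big(\varsigma_l+2^{-3l/2}\|G(w)\|\big).$$

For (iii), the sum telescopes to $\mathbb E\nabla\mathcal L^i(U^L(w))$. This equals $G(w)$ for $L=L_*$, because $U^{L_*}(w)$ has the law of $u_k$ given $(i,k)$. For $L<L_*$, the bias is at most $M|U^L(w)-U^{L_*}(w)|_2$, and the same comparison applies. ∎

### A.3. Proof of Theorem 3.7

Write $c_t=\sum_lc_t^l$, $G_t=G(w_t)$ and $\pi_l=2^{-\min\{l,L-l\}/4}$. Then $\sum_l\pi_l\le C$, $a_l/b_l\le\pi_l/\theta$ and $a_l\le a_0\le T$. Put
$$\mathcal G=\sum_{t<T}\mathbb E\|G_t\|^2,\qquad\mathcal C=\sum_{t<T}\mathbb E\|c_t\|^2.$$
Both are finite, by Proposition 3.6 and induction on $t$.

**Estimation error.** Let $\mu_l(w)=\mathbb EY_l(w)$ and $e_t^l=c_t^l-\mu_l(w_t)$. Set $\omega_0^l=e_0^l$. For $t\ge1$ we have $e_t^l=(1-\gamma_l)e_{t-1}^l+\omega_t^l$, where
$$\omega_t^l=\gamma_l(\bar Y_l-\mu_l)(w_t)+(1-\gamma_l)\big[(\bar Y_l-\mu_l)(w_t)-(\bar Y_l-\mu_l)(w_{t-1})\big].$$
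Given the earlier iterations, these increments have mean zero and are independent across levels. They are thus pairwise orthogonal in $L^2$, and
$$\sum_{t<T}\mathbb E\Big\|\sum_le_t^l\Big\|^2\le\sum_la_l\sum_{t<T}\mathbb E\|\omega_t^l\|^2.$$
Use Proposition 3.6(i,ii), together with $\varsigma_l\le a_l\epsilon$ and $\|w_t-w_{t-1}\|=\|c_{t-1}\|/(16M)$. This gives
$$a_l\mathbb E\|\omega_t^l\|^2\le\frac{C\pi_l}\theta\big(\epsilon^2+\mathbb E\|G_t\|^2+\mathbb E\|c_{t-1}\|^2\big)\qquad(t\ge1),$$
$$a_l\mathbb E\|\omega_0^l\|^2\le\frac{C\pi_l}\theta\big(a_0\epsilon^2+\|G_0\|^2\big).$$

If $L=L_*$, there is no bias. Otherwise $2^L\ge\theta(a_0+\tau^2\sigma^2/\epsilon^2)$, and Proposition 3.6(iii) bounds the squared bias at $w_t$ by $C(\epsilon^2+\|G_t\|^2)/\theta$. These constants do not depend on $\theta$. For large $\theta$, we obtain
$$\sum_{t<T}\mathbb E\|c_t-G_t\|^2\le\tfrac1{16}\big(2T\epsilon^2+\mathcal G+\mathcal C\big).\tag{7}$$

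**Descent.** Apply (3) with $w'=w_t-\eta c_t$, and use
$$-2\langle G_t,c_t\rangle=\|c_t-G_t\|^2-\|G_t\|^2-\|c_t\|^2,$$
$$\big(\tfrac12\|G_t\|+\beta\big)\|c_t\|\le\tfrac14\|G_t\|^2+\tfrac38\|c_t\|^2+2\beta^2.$$
Since $M\eta=1/16$,
$$\frac{\Phi(w_{t+1})-\Phi(w_t)}\eta\le-\tfrac14\|G_t\|^2-\tfrac1{16}\|c_t\|^2+\tfrac12\|c_t-G_t\|^2+2\beta^2.$$
Summing and inserting (7) gives $\frac7{32}\mathcal G\le16M\Delta+\frac1{16}T\epsilon^2+2T\beta^2$. With $T\ge350M\Delta/\epsilon^2$, this yields $\mathcal G/T\le\epsilon^2/2+10\beta^2$.

**Cost.** Now $\theta$ is fixed. Let $x=\tau\sigma/\epsilon$. For $l\ge1$,
$$2^la_l\le2^l+x2^{l/2}+a_02^{-l/2}.$$
Use $1/\pi_l\le2^{(L-l)/4}$ on the first two terms and $1/\pi_l\le2^{l/4}$ on the third. One iteration then costs at most
$$C\sum_l2^la_l/\pi_l\le C\big(a_0+2^L+x2^{L/2}\big).$$

By the choice of $L$, $2^L\le C(a_0+\kappa^2)\le C(a_0+x\kappa)$. If $\kappa=\sqrt K$, then $x2^{L/2}\le\sqrt2\,x\kappa$. If $\kappa=x$, then $x2^{L/2}\le x\kappa+2^L$. So one iteration costs at most $C(a_0+x\kappa)$ gradients.

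It draws $\sum_lb_l\le C(a_0+2^{L/4})\le Ca_0$ tasks, since $2^L\le Ca_0^2$. Initialization costs no more than $2a_0\le2T$ iterations. Finally, in the stated range of $\epsilon$ we have $a_0\le2(\delta+\sigma)/\epsilon\le2M\Delta/\epsilon^2$, which gives (5). ∎

### A.4. Proof of Theorem 3.9

We first work in normalized units and rescale at the end. Notation introduced here is local to this proof.

#### A.4.1. The hard problems

Fix two $C^\infty$ functions on $\mathbb R$:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/8]$, and equals $1$ on $[1/4,\infty)$;
- $\phi$ is the identity on $[-1,1]$, has $|\phi'|\le1$, and has $\phi'=0$ outside $[-2,2]$.

Until Section A.4.4, $C$ and $O(\cdot)$ depend only on $\psi$ and $\phi$. Let $\rho(x)=x/\sqrt{1+\|x\|^2}$.

The parameter is $w=(x,y,z)$ with $x=(x_1,\dots,x_n)$. Each of its $n+2$ blocks lies in $\mathbb R^d$, and $w_0=0$. Choose orthonormal vectors
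$$v,\qquad u_1,\dots,u_n,\qquad\zeta_{ij},\ e_i,\ f_{i\xi}\quad(1\le i,\xi\le m,\ 0\le j\le n).$$
Let $E$ be their span, and put $u_0=0$. We call $\zeta_{ij}$ (in block $y$) and $e_i,f_{i\xi}$ (in block $z$) the *private vectors* of index $i$.

Set $p_{n+1}=0$. For $1\le j\le n$, define
$$p_j=\langle v,\rho(x_j)\rangle,\qquad r_j=\langle u_j,\rho(y)\rangle,\qquad q_j=\sum_{j'=1}^n\big(\psi(p_{j'}/2)-\mathbf 1[j'<j]\big)^2,$$
$$\vartheta_j=\tfrac\pi2\big(1-\psi(q_j)\big),\qquad\chi_j=\sin\vartheta_j,\qquad\chi_0=\cos(\vartheta_1+\dots+\vartheta_n).$$
The vectors $(\mathbf 1[j'<j])_{j'}$ are at mutual distance at least $1$, so at most one $q_j$ is below $1/4$. The other $\vartheta_j$ vanish together with their derivatives. Hence $\chi=(\chi_0,\dots,\chi_n)$ is a unit vector, and its Jacobian $J_\chi$ satisfies
$$J_\chi(x)^\top\chi(x)=0.\tag{8}$$

Let $A,\Lambda,s_*$ be large absolute constants, with $s_*\ge2^9$, and put $c_0=\Lambda^{-2}$. We assume
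$$s\ge s_*,\qquad hs\le c_0.$$
Define
$$F=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_{j=1}^n\Big(A\psi(p_j)+A\psi(p_{j+1})+8\chi_j\psi(r_j)\Big)(1+p_j),$$
$$Q_i=\sum_{j=0}^n\chi_j\,\phi\big(\langle8u_j/s+\zeta_{ij},y\rangle\big),\qquad H=s\sum_{j=1}^n\chi_j\,\phi\big(8\langle u_j,y\rangle/s\big).$$
The losses and the potential are
$$\ell_{i\xi}=F-s\,\Gamma_i(z)Q_i+\tfrac{\Lambda s}2\|z\|^2-\langle ae_i+bf_{i\xi},z\rangle,\qquad\Phi=F-H+\tfrac{\Lambda s}2\|z\|^2.$$

We use three types of problem. All indices are drawn uniformly.

- **Type I.** $\Gamma_i\equiv1$, $a=b=0$, and $i$ is the task.
- **Type II.** The losses are as in Type I, but there is a single task and $i$ is the sample.
- **Type III.** $\Gamma_i(z)=\psi(\langle e_i,\rho(z)\rangle)$, $i$ is the task, and $\xi$ is the sample. We require $a=1/(c_0h)$, $0<b\le c_0\sqrt Ka$ and $K\ge1/c_0$.

**Smoothness and noise.** Each $p_j$ depends on one block and has bounded gradient and Hessian. So the terms of $F$ containing $A$ have a block tridiagonal Hessian of norm $O(A)$. Each $q_j$ has a bounded block diagonal Hessian and a gradient of norm $O(\sqrt{q_j})$. It follows that $\chi$, $Q_i$ and $\Gamma_i$ are bounded by $C$, as are their first two derivatives.

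Once $A$ is fixed in Lemma A.3, $F$ is $C$-smooth, and $H$ and $s\Gamma_iQ_i$ are $Cs$-smooth. For large $\Lambda$, both $\ell_{i\xi}$ and $\Phi$ are $2\Lambda s$-smooth. We also have
$$\|\nabla H\|\le C\min\{s,1+\|y\|\},\qquad\|\nabla_y\Phi-y\|\le C,\tag{9}$$
with constants independent of $A$.

Type I has task variation at most $Cs$ and no data noise. Type II has data noise at most $Cs$ and no task variation. Type III has data noise at most $b$. Its task variation is at most $Cs+2a+2b/\sqrt m$, which is $O(a)$ for large $m$.

**Lemma A.3.** *For suitable $A$ and $s_*$, we have $\|\nabla\Phi(w)\|>1$ whenever $p_n\le1/8$. Moreover $\Phi(0)-\inf\Phi\le Cn$, and $\mathcal L(0)-\inf\mathcal L\le Cn$ for large $m$.*

*Proof.* We first show that, for $x\in\mathbb R^d$ and $p=\langle v,\rho(x)\rangle$,
$$\lambda\ge8\ \text{ and }\ \|x-\lambda\nabla p\|\le1\quad\Longrightarrow\quad p>1/2.\tag{10}$$
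With $R=\sqrt{1+\|x\|^2}$, we have $\nabla p=(v-p\rho(x))/R$. Inner products with $v$ and with $x$ give
$$\lambda(1-p^2)\le R^2p+R,\qquad\|x\|^2-\|x\|\le\lambda p/R^2.$$
If $|p|\le1/2$, the first inequality gives $\lambda\le2R^2$. The second then gives $\|x\|^2-\|x\|\le1$, so $R^2<4$ and $\lambda<8$. If $p<-1/2$, the second gives $\|x\|<1$ and $\lambda\le1$. This proves (10).

Suppose that $\|\nabla\Phi\|\le1$ and $p_n\le1/8$. By (9), $\|y\|\le C$. We can write $\nabla_{x_j}\Phi=x_j-\lambda_j\nabla p_j$, with
$$\lambda_j\ge A\psi(p_j)+A\psi(p_{j+1})+8\chi_j\psi(r_j)+\varrho_j.$$
Here $\varrho_j$ collects the terms in which $\chi$ is differentiated. It vanishes unless $1/4<p_j<1/2$, and $|\varrho_j|\le C_1$ for a constant $C_1$ independent of $A$. Take $A=8+C_1$.

By (10), if $p_j\ge1/4$ or $p_{j+1}\ge1/4$, then $p_j>1/2$. So there is $J\le n$ with $p_j>1/2$ for $j<J$ and $p_j<1/4$ for $j\ge J$. Thus $\chi_J=1$, and all other $\chi_j$ vanish.

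For large $s_*$, the argument of $\phi$ in $H$ lies in $[-1,1]$. Put $R=\sqrt{1+\|y\|^2}$ and $\lambda=8\psi'(r_J)(1+p_J)\ge0$. Then
$$\nabla_y\Phi=(1+\lambda r_J/R^2)\,y-(8+\lambda/R)\,u_J,\qquad0\le\lambda r_J/R^2\le\lambda/R.$$
Since $\|\nabla_y\Phi\|\le1$, we get $\|y\|\ge1$ and $\langle u_J,y\rangle\ge\frac79\|y\|$. Hence $r_J>1/4$ and $\lambda_J\ge8$. Now (10) contradicts $p_J<1/4$.

For the gaps, $\Phi(0)=\mathcal L(0)=0$, $F\ge\frac12\|y\|^2-Cn$ and $|H|\le8\|y\|$. The average of $s|Q_i|$ over $i$ is at most $C(1+s/\sqrt m)\|y\|$. The average linear term is at most $(a+b)\|z\|/\sqrt m$ in absolute value. The quadratic terms absorb these contributions. ∎

#### A.4.2. The mean Reptile update

**Lemma A.4.** *Let $D(w)=1+\|\nabla\Phi(w)\|$. If $\Lambda$ is a large enough absolute constant and $m$ is large enough, independently of $d$, then in all three types*
$$\|G(w)-\nabla\Phi(w)\|\le D(w)/20\quad\text{for all }w.$$

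*Proof.* Below, $o(1)$ refers to $m\to\infty$ with $K,s,a,b$ fixed, uniformly in $w$ and $d$.

Fix the indices $(i_k,\xi_k)_{k<K}$ of an inner loop. Let $c(w)$ be the average gradient along the loop started at $w$, so that $G=\mathbb Ec$. Call the loop *regular* if it is of Type I, of Type II with distinct $i_k$, or of Type III with distinct $\xi_k$. A loop is irregular with probability at most $K^2/m$.

Let $\Pi$ be the orthogonal projector onto the private vectors of $i_0,\dots,i_{K-1}$. Then $\|\mathbb E\Pi\|\le K/m$. Put $w'=(I-\Pi)(x,y,0)$.

*Step 1: moving the starting point to $w'$.* Along the two loops started at $w$ and $w'$, the difference of the iterates stays within
$$(e^{2\Lambda sh}-1)\|w-w'\|\le(4/\Lambda)\|w-w'\|$$
of $w-w'$. Apart from the quadratic in $z$, the losses and $\Phi$ are $Cs$-smooth. Hence both $c(w)-c(w')$ and $\nabla\Phi(w)-\nabla\Phi(w')$ equal $(0,0,\Lambda sz)+O(s\|w-w'\|)$.

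We have $\Lambda s\|z\|\le D(w)$. By (9), $\mathbb E\|\Pi y\|\le C\sqrt{K/m}\,D(w)$. Therefore
$$\big\|G(w)-\nabla\Phi(w)-\mathbb E[c(w')-\nabla\Phi(w')]\big\|\le\big(C/\Lambda+o(1)\big)D(w).\tag{11}$$
Also $D(w')\le D(w)+Cs\|\Pi y\|$. This gives $\mathbb ED(w')\le(1+o(1))D(w)$, and always $D(w')\le CsD(w)$.

*Step 2: the private directions.* Let $w^k=(x^k,y^k,z^k)$ be the loop started at $w'$. The vector $\Pi\nabla_yF$ is a bounded scalar multiple of $\Pi y$. Thus $\|\Pi y^{k+1}\|\le(1+C\alpha)\|\Pi y^k\|+C\alpha s$, and
$$\|\Pi y^k\|\le Cc_0\le1/2.$$
The block $z^k$ stays in the range of $\Pi$, and
$$z^k=\alpha\sum_{l<k}(1-\alpha\Lambda s)^{k-1-l}(ae_{i_l}+bf_{i_l\xi_l})+O(c_0).\tag{12}$$
Here the weights lie in $[1/2,1]$, and the error has norm at most $1$.

It follows that $\|\Pi c(w')\|\le C(s+a+b)$. Testing against a fixed unit vector and using $\|\mathbb E\Pi\|\le K/m$ gives $\|\mathbb E\,\Pi c(w')\|=o(1)$.

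Write $\Gamma^k=\Gamma_{i_k}(z^k)$. Consider a regular loop of Type III and a step $k\ge16c_0K$. Then $\alpha ka\ge16$ and $b\sqrt k\le ka/2$. By (12),
$$\langle e_i,z^k\rangle\ge\tfrac7{16}\alpha ka,\qquad1+\|z^k\|\le\tfrac{26}{16}\alpha ka.$$
Since $7/26>1/4$, we get $\Gamma^k=1$. Hence every regular loop satisfies
$$\frac1K\sum_{k<K}(1-\Gamma^k)\le17c_0.\tag{13}$$

*Step 3: the remaining directions.* Consider a regular loop. Put
$$X^k=(I-\Pi)w^k,\qquad r=\max_{k\le K}\|X^k-w'\|,\qquad D'=D(w').$$
Define $\eta^k_j=\langle\zeta_{i_kj},y^k\rangle$ and $t^k_j=8\langle u_j,y^k\rangle/s$. Then $\|\eta^k\|\le Cc_0$, and $s|t_j^k|\le C(D'+r)$ by (9).

For $|\eta|\le1/2$,
$$|\phi(t+\eta)-\phi(t)-\eta|\le C|t||\eta|,\qquad|\phi'(t+\eta)-1|\le C|t|,$$
because both left sides vanish when $|t|\le1/2$. At most two indices $j$ contribute to $\nabla Q_i$. The first inequality and the boundedness of $\phi''$ therefore give
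$$(I-\Pi)\,s\nabla Q_{i_k}(w^k)=\nabla H(X^k)+sJ_\chi(x^k)^\top\eta^k+O\big(c_0(D'+r)\big),\tag{14}$$
where the middle term lies in the $x$ blocks.

In Type II, $\eta^k=0$: the private coordinates of $i_k$ start at zero, and earlier steps only rescale them. In Types I and III the index $i_k$ is constant, and the second inequality gives
$$\eta^k=\alpha s\sum_{l<k}\Gamma^l\chi(x^l)+O\big(h(D'+r)\big).$$
Now use (8) and $\|\chi(x^l)-\chi(x^k)\|\le Cr$. The middle term of (14) has norm at most $Cs(hsr+h(D'+r))\le Cc_0(sr+D')$.

Since $\Pi\nabla F(X^k)=0$, we also have $(I-\Pi)\nabla F(w^k)=\nabla F(X^k)+O(c_0)$. Combining these estimates with the smoothness of $F$ and $H$,
$$(I-\Pi)\nabla\ell_{i_k\xi_k}(w^k)=\nabla\Phi(w')+(1-\Gamma^k)\nabla H(w')+O(sr+c_0D').\tag{15}$$
By (9), the right side has norm at most $C(D'+sr)$. So $r\le Ch(D'+sr)$, which gives $sr\le Cc_0D'$. Averaging (15) and using (13),
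$$\|(I-\Pi)c(w')-\nabla\Phi(w')\|\le Cc_0D'.$$

*Step 4: conclusion.* For any loop, $2\Lambda sh\le1/2$ implies
$$\|c(w')\|\le2\max_{i,\xi}\|\nabla\ell_{i\xi}(w')\|\le C\big(D(w')+s+a+b\big).$$
So irregular loops contribute $o(1)D(w)$. Together with (11) and Steps 2 and 3, this gives $\|G(w)-\nabla\Phi(w)\|\le(C/\Lambda+o(1))D(w)$. Choose $\Lambda$, and then $m$. ∎

#### A.4.3. Counting queries

Each loss depends on a block only through its squared norm and its projection on $E$. The gradient in that block is thus a multiple of the block plus a vector $g\in E$, obtained by differentiating in the projection. We say that the query *reveals* $g$.

Run the algorithm on the losses $\ell_{i\xi}(O^\top w)$, where $O$ is block diagonal with independent Haar orthogonal blocks. We express queries in the unrotated coordinates, and treat the output as query $N+1$.

**Lemma A.5.** *Fix $N,n,m$. As $d\to\infty$, the following holds with probability tending to one, uniformly over algorithms. In every block and for every $t\le N+1$, if $\omega\in E$ is orthogonal to the vectors $g_1,\dots,g_{t-1}$ revealed in that block, then the block $w_t$ of query $t$ satisfies $|\langle\omega,w_t\rangle|\le\frac1{16}\|\omega\|\|w_t\|$.*

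*Proof.* Condition on all randomness except $O$, and generate each block of $O$ as it is needed. Before query $t$, its restriction to $S=\operatorname{span}\{w_r,g_r:r<t\}$ has been generated. These restrictions determine all earlier responses, and hence the algorithm's next query. Conditionally on them, the restrictions to the complements $S^\perp$ are independent uniform isometries.

Thus $w_t$ is a known vector in $S$ plus a vector of known length and uniform direction in $S^\perp$. Generate that direction by projecting a fresh standard Gaussian vector $\gamma_t$ on $S^\perp$. Once this is done in every block, $g_t$ is determined, and we generate its image. By induction, $w_t=\gamma+g$ with $\gamma\in\operatorname{span}\{\gamma_1,\dots,\gamma_t\}$ and $g\in\operatorname{span}\{g_1,\dots,g_{t-1}\}$.

Let $W$ be the matrix with columns $\gamma_1,\dots,\gamma_{N+1}$. The law of $\|P_EW\|$ does not depend on $d$, while the least singular value of $P_{E^\perp}W$ tends to infinity in probability. So, with probability tending to one, $\|P_E\gamma\|\le\frac1{16}\|P_{E^\perp}\gamma\|$ on the whole column space, in all blocks. The claim follows from $\langle\omega,w_t\rangle=\langle\omega,P_E\gamma\rangle$ and $P_{E^\perp}\gamma=P_{E^\perp}w_t$. ∎

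**Lemma A.6.** *Suppose that the event of Lemma A.5 holds and that the output has $p_n>1/8$.*

*(i) In every type, $N\ge2^{-16}ns^2$.*

*(ii) In Type I with complete inner loops, $N\ge2^{-17}Kns^2$.*

*(iii) In Type III, suppose that the queried task draws have distinct indices and that at most $2^{-17}s^2$ tasks are open at any time. Then $N\ge2^{-27}ns^2(b/a)^2$.*

*Proof.* Let $u\in E$ be a unit vector, and let $\omega$ be as in Lemma A.5. Then $\langle u,\rho(w_t)\rangle\le\frac1{16}+2\|\omega-u\|$, so
$$\langle u,\rho(w_t)\rangle>1/8\quad\Longrightarrow\quad\|\omega-u\|>1/32.\tag{16}$$

Let $t_0=0$, and let $t_j$ be the first query with $\chi_j>0$ and $r_j>1/8$, or $\infty$ if there is none. We claim that every query $t\le t_j$ has $p_{j'}\le1/8$ for all $j'\ge j$.

Suppose this holds for all earlier queries. Those queries have $\chi_{j'}=0$ for $j'>j$, and $\chi_j\psi(r_j)=0$. They therefore reveal zero in every block $x_{j'}$ with $j'\ge j$. Lemma A.5 with $\omega=v$ completes the induction.

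In particular, $\chi_{j+1}=0$ up to and including time $t_j$. Since the output has $p_n>1/8$, we get $t_1<\dots<t_n\le N$.

Call the queries strictly between $t_{j-1}$ and $t_j$ *stage $j$*. Let $I_j$ be the set of indices $i$ queried in this stage at a point with $\Gamma_i\ne0$. In block $y$, a query to index $i$ reveals a linear combination of the vectors
$$\chi_{j'}\psi'(r_{j'})u_{j'}\quad(j'\ge1),\qquad\Gamma_i\chi_{j'}(8u_{j'}+s\zeta_{ij'})\quad(j'\ge0).$$
Hence $\omega=u_j-\frac8s\sum_{i\in I_j}\zeta_{ij}$ is orthogonal to everything revealed in this block before $t_j$. By (16), $|I_j|\ge2^{-16}s^2$. Summing over stages proves (i).

For (ii), stage $j$ meets at least $|I_j|$ inner loops, and all but two of them lie entirely inside it. Since $s\ge2^9$, we have $|I_j|-2\ge2^{-17}s^2$.

For (iii), take $i\in I_j$ and consider the first query to task $i$ with $\langle e_i,\rho(z)\rangle>1/8$. Let $\Xi$ be the set of samples of this task queried earlier. In block $z$, those queries reveal $-(ae_i+bf_{i\xi})$. Queries to other tasks reveal only vectors in their own private spans. So (16) applies with $\omega=e_i-\frac ab\sum_{\xi\in\Xi}f_{i\xi}$, and gives $|\Xi|\ge2^{-10}(b/a)^2$.

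A task in $I_j$ that was also queried at or before $t_{j-1}$ was open at time $t_{j-1}$. There are at most $2^{-17}s^2$ such tasks. Each of the others, of which there are at least $2^{-17}s^2$, receives at least $2^{-10}(b/a)^2$ queries within stage $j$. Summing over stages proves (iii). ∎

#### A.4.4. Rescaling

From now on, constants may depend on the absolute constants $\Lambda$ and $s_*$. Put $\lambda=2\epsilon s/(c_0M)$, and use the losses $2\epsilon\lambda\,\ell_{i\xi}(O^\top w/\lambda)$. Transform $\Phi$ in the same way.

Gradients, and the field $G$, are multiplied by $2\epsilon$. The smoothness constant becomes $2\Lambda c_0M\le M$. The inner stepsize $\tau/(KM)$ corresponds to the normalized value $h=c_0\tau/s$, so $hs\le c_0$.

Take $n=\lfloor c_1M\Delta/(s\epsilon^2)\rfloor$ for a small absolute constant $c_1$. By Lemma A.3, the gaps of both $\Phi$ and $\mathcal L$ are at most $\Delta$. Every choice below has $s\epsilon\le C(\delta+\sigma)$, so $n\ge1$ when $c$ is small.

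In normalized units, Lemma A.4 implies $\|G-\nabla\Phi\|\le(1+\|G\|)/19$. After rescaling, this gives Assumption 3.4 with $\beta=2\epsilon/19\le\epsilon/5$. Lemmas A.3 and A.4 also show that the rescaled field has $\|G\|\ge1.8\epsilon$ wherever $p_n\le1/8$.

Given $N$, choose $m$ and then $d$ large. Among the at most $N$ task draws that are queried, two have the same index with probability at most $N^2/m$ (this matters only in Type III). So the events required in Lemma A.6 hold with probability at least $1/2$.

If $N$ is below the relevant bound of that lemma, then $\mathbb E\|G(\hat w)\|^2\ge\frac12(1.8\epsilon)^2>\epsilon^2$. The same is then true for some fixed $O$, contrary to the hypothesis. It remains to choose $s$.

**(a)** Use Type I if $\delta\ge\sigma$, and Type II otherwise. Take $s=c_2(\delta+\sigma)/\epsilon$, with $c_2$ small enough that Assumptions 3.2 and 3.3 hold. For small $c$ we have $s\ge s_*$. Then
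$$N=\Omega(ns^2)=\Omega\big(M\Delta(\delta+\sigma)\epsilon^{-3}\big).$$

**(b)** If $\kappa<\Lambda$, the claim follows from (a). Otherwise $K\ge\kappa^2\ge1/c_0$, and we use Type III with
$$s=\frac{s_*\tau\sigma}{\kappa\epsilon}=s_*\max\Big\{1,\frac{\tau\sigma}{\sqrt K\epsilon}\Big\},\qquad a=\frac1{c_0h}=\frac{s_*\sigma}{c_0^2\kappa\epsilon},\qquad b=\frac\sigma{2\epsilon}.$$
Then $b/a=c_0^2\kappa/(2s_*)\le c_0\sqrt K$, as required. The rescaled data noise is at most $\sigma$. The rescaled task variation is at most $C\epsilon a\le C\sigma/\kappa\le\delta$. The number of open tasks is at most $s^2/s_*^2\le2^{-17}s^2$. Lemma A.6(iii) gives
$$N=\Omega(ns^2\kappa^2)=\Omega\big(M\Delta\,\tau\sigma\kappa\,\epsilon^{-3}\big).$$

**(c)** Use Type I with $s=c_2\delta/\epsilon\ge s_*$. Lemma A.6(ii) gives $N=\Omega(Kns^2)=\Omega(M\Delta K\delta\,\epsilon^{-3})$. ∎
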